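# Selecting Self-Fulfilling Prophecies: How Many Conditional Predictions Does Zero-Sum Competition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum competition can elicit honest predictions conditional on every available action. When the action is the publication of a prediction, there is a continuum of actions to condition on. We determine how much of this information the agents must supply. With two outcomes, one number from each of two agents yields the principal's preferred self-fulfilling prediction. With $K\ge3$ outcomes, and feedback that may amplify a prediction even slightly, single predictions fail under every deterministic two-agent zero-sum rule. At accuracy $\varepsilon$, the shortest reports then have $\Theta(\log(1/\varepsilon))$ bits if any self-fulfilling prediction will do, $\Theta(\varepsilon^{-(K-2)})$ bits if the agents must be left no choice of which one, and $\Theta(\varepsilon^{-(K-1)})$ bits if it must be the best one. Two agents in zero-sum competition attain each bound. No deterministic simultaneous mechanism does better in pure equilibrium, whatever its scores or number of agents.

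## 1 Introduction

An AI system whose predictions are trusted will often change the events it predicts (Perdomo et al. 2020). A published prediction is then accurate only if it is a *fixed point*, meaning that it describes the distribution its own publication brings about. There may be several. A bank can be safe if it is announced to be safe and fail if it is announced to be failing. A predictor that is free to choose between these announcements has real power, even though it never says anything false.

A principal might therefore want one of three guarantees:

1. The published prediction is accurate.
2. It is accurate, and the agents' incentives determine which prediction it is.
3. It is the accurate prediction that the principal likes best.

Hudson (2025) removes performative incentives by combining zero-sum scoring with predictions conditional on each action. This suits a principal whose own decision carries the feedback. If the feedback runs through the public, the principal's only action is the announcement. Conditioning on every action then means describing the world's response to every possible announcement. We ask how much of that description is needed.

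### 1.1 Our Contribution

For each guarantee we find the minimum total length of the agents' reports, up to constant factors.

| Guarantee | Two outcomes | $K\ge3$ outcomes |
|---|---|---|
| Some fixed point | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |
| A determined fixed point | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-(K-2)})$ |
| The best fixed point | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-(K-1)})$ |

An $\varepsilon$-grid of announcements has $\Theta(\varepsilon^{-(K-1)})$ points. Obtaining the best fixed point thus costs as much as a coarse conditional prediction for every announcement. Removing the agents' discretion costs as much as one for every announcement on a hypersurface.

Our primary result is the lower bound in the second row. It holds however the mechanism selects among fixed points. We also study reports consisting of a single prediction. These suffice for two outcomes under any continuous feedback. For more outcomes, there is a sharp threshold at Lipschitz constant one.

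### 1.2 Related Work

Othman and Sandholm (2010) identified the obstacle to eliciting conditional predictions that Hudson (2025) overcomes. Hudson, Sosis, and Petrov (2026) shorten reports by coarsening the outcomes, whereas we reduce the conditioning.

The closest work on eliciting fixed points is Oesterheld et al. (2023), whose model we use. For one agent under a proper scoring rule, they show that arbitrary accuracy needs exponentially varying stakes with two outcomes and is unattainable with three. Our two-agent binary rule is exact, has bounded stakes, and selects the principal's preferred fixed point. Our length bounds cover any number of agents and arbitrary messages.

Boeken, Zoeter, and Mooij (2025) obtain correct forecasts by conditioning or by estimating a divergence from data, and Perdomo (2025) learns valid predictors from repeated deployments. We allow one publication and one outcome. Heitzig (2026) argues that discretion among fixed points is the central danger and removes it with set-valued answers. We find the cost of removing it by incentives while still publishing a point.

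Finding a Brouwer fixed point in fixed dimension $d\ge2$ takes $\Theta(\varepsilon^{-(d-1)})$ deterministic queries (Hirsch, Papadimitriou, and Vavasis 1989; Chen and Deng 2008). Our second upper bound uses their divide-and-conquer approach. Their lower bounds do not apply to agents who already know the function, as the first row of the table illustrates.

We borrow several other techniques. Betting against a forecaster underlies defensive forecasting (Vovk, Takemura, and Shafer 2005), and checking a first disagreement comes from refereed computation (Canetti, Riva, and Rothblum 2013). Convexity as an obstacle to elicitation appears in Lambert, Pennock, and Shoham (2008). Our main proof combines a random restriction in the style of Beame and Pitassi (1996), a critical block sensitivity argument (Huynh and Nordström 2012; Göös and Pitassi 2014), and a nonblocking network in the style of Clos (1953).

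## 2 Background and Definitions

Let $\Delta$ be the set of distributions over $K$ outcomes, with the Euclidean norm, and let $d=K-1$. Publishing $p\in\Delta$ causes the outcome to be drawn from $f(p)$. The *response map* $f$ belongs to the convex set $\mathcal F_L$ of $L$-Lipschitz maps $\Delta\to\Delta$. The agents know $f$ and the principal does not. A prediction is *$\varepsilon$-fixed* if $|f(p)-p|\le\varepsilon$. The principal has a nonconstant linear utility $u$ on $\Delta$.

In a *mechanism*, $n$ agents simultaneously send messages, forming a profile $m\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n$. A decision rule publishes $D(m)\in\Delta$, one outcome $o$ is observed, and a joint scoring rule pays agent $i$ the amount $S_i(m,o)\in\mathbb R$. The expected score is
$$U_i(m,f)=\sum_o f(D(m))_o\,S_i(m,o).$$
Decision rules are deterministic until Section 3.4.

A mechanism is *zero-sum* if its scores always sum to zero. This includes, but is not limited to, Hudson's differences of proper scores. As in that paper, an *equilibrium* is a pure Nash equilibrium. The *length* of a mechanism is $\log_2|\mathcal M|$.

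In a mechanism of finite length, the gains from unilateral deviations are finitely many affine functions of $f$. We call $f$ *generic* if each of them is either nonzero at $f$ or zero throughout $\mathcal F_L$. The mechanism is

- **$\varepsilon$-accurate** if, for every generic $f$, an equilibrium exists and all equilibria publish $\varepsilon$-fixed predictions;
- **$\varepsilon$-decisive** if it is $\varepsilon$-accurate and, for every generic $f$, all equilibria publish the same prediction;
- **$\varepsilon$-optimal** if it is $\varepsilon$-accurate and, for every generic $f$, all equilibria publish a $p$ with $u(p)\ge u(p^*)-\varepsilon$ for every fixed point $p^*$.

Exact ties have to be excluded. The maps at which some equilibrium publishes a given prediction form a closed set, and the connected set $\mathcal F_L$ has no nontrivial finite partition into closed sets. Excluding ties also makes our lower bounds stronger.

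Asymptotic notation refers to $\varepsilon\to0$ with $K$, $L$ and $u$ fixed.

## 3 Theoretical Results

An example shows why zero-sum scoring needs rethinking once the conditioning is dropped. There are two outcomes, $p$ is the probability of the preferred one, and $f(p)=\frac12+\frac34(p-\frac12)$. The principal publishes the higher of two predictions and pays each agent their Brier score minus the other's. Suppose both report the only fixed point, $\frac12$. An agent who switches to $1$ moves the true probability to $\frac78$, and profits by making the other agent wrong.

Call a message *safe* if it earns a nonnegative expected score against every opposing message. We use three elementary facts.

**Lemma 1.**

(a) *In a two-agent zero-sum mechanism where both agents have a safe message, the equilibria are exactly the pairs of safe messages.*

(b) *The set of maps at which a given profile is an equilibrium is closed and convex.*

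(c) *Given a mechanism of finite length, a finite set $\mathcal H\subset\mathcal F_L$, and $\gamma>0$, there are $f_0\in\mathcal F_L$ and $\tau\in(0,1)$ such that, for every $f\in\mathcal H$, the map $\tilde f=(1-\tau)f+\tau f_0$ is generic and uniformly within $\gamma$ of $f$.*

Proofs omitted from the main text are in the technical appendix. The rest of this section establishes the following theorem.

**Theorem 2.** *Let $L>1$. For $K\ge3$, the minimum lengths of $\varepsilon$-accurate, $\varepsilon$-decisive and $\varepsilon$-optimal mechanisms are respectively*
$$\Theta(\log(1/\varepsilon)),\qquad\Theta(\varepsilon^{-(K-2)}),\qquad\Theta(\varepsilon^{-(K-1)}).$$
*For $K=2$, all three are $\Theta(\log(1/\varepsilon))$. Every bound is attained by a two-agent zero-sum mechanism.*

### 3.1 Single Predictions

The example can be repaired by changing only the scores. In the *optimistic bet*, each agent reports a probability for the preferred outcome, and the higher report $p$ is published. Its author pays $p$ to the other agent and receives $1$ from them if that outcome occurs. Equal reports produce no payment.

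**Theorem 3.** *Let $K=2$ and let $f$ be continuous. A profile is an equilibrium of the optimistic bet exactly when each report is a fixed point $p$ with $f(q)\le q$ for all $q>p$. The largest fixed point $p^*$ always qualifies. It is the only one that does if $f(q)>q$ at points arbitrarily close to $p^*$.*

*Proof.* Let $g(p)=f(p)-p$. A report $p$ earns $g(p)$ against any lower report and $-g(q)$ against a higher report $q$. Since $g(0)\ge0$, the report is safe exactly when $g(p)\ge0$ and $g\le0$ on $(p,1]$. Continuity and $g(1)\le0$ then force $g(p)=0$. We have $g<0$ above $p^*$, so $p^*$ is safe. Lemma 1(a) gives the characterization, and the last claim follows from it. ∎

One number suffices because every announcement above $p^*$ errs in the same direction, so the principal knows which bet to place against it. With three outcomes, an announcement can err in a whole circle of directions.

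**Theorem 4.** *Let $K\ge3$, and let two agents each report one prediction.*

(a) *If $L<1$, publishing the mean and paying the difference of Brier scores has a unique equilibrium, in which both report the fixed point.*

(b) *If $L>1$, consider any zero-sum mechanism with $D(p,p)=p$ in which $(p,p)$ is an equilibrium whenever $p$ is the only fixed point of $f\in\mathcal F_L$. Then, for every interior $p$, the profile $(p,p)$ is also an equilibrium for some constant map $f\equiv q\ne p$.*

A rule that supports honest agreement under amplifying feedback must therefore support false agreement when there is no feedback at all. This is why we turn to longer messages.

### 3.2 Delegated Search

A *query tree* is a finite binary tree whose leaves are labeled with predictions. Each internal node carries an announcement $z$, an outcome $o$, and a threshold $\theta$. Its two outgoing edges assert $f(z)_o\ge\theta$ and $f(z)_o\le\theta$. A path is thus a list of one-bit conditional predictions.

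**Lemma 5.** *A query tree of depth $b$ gives a two-agent zero-sum mechanism of length at most $2b$. For generic $f$, its only equilibrium, even among mixed strategies, publishes the label of the leaf whose assertions are all true.*

**Theorem 6.** *The upper bounds of Theorem 2 hold, and every $\varepsilon$-accurate mechanism has length $\Omega(\log(1/\varepsilon))$.*

The short accurate mechanism lets one agent choose the announcement while the other may bet against it. It leaves the first agent entirely free to choose among fixed points. We now show that every short mechanism leaves some freedom of this kind.

### 3.3 Removing Discretion

**Theorem 7.** *Let $K\ge3$ and $L>1$. There are $c=c(K,L)>0$ and $\delta=\delta(K)>0$ such that the following holds for small $\varepsilon$. Suppose a mechanism has length at most $c\,\varepsilon^{-(K-2)}$, and every generic $f$ has some equilibrium publishing an $\varepsilon$-fixed prediction. Then some generic $f$ has two equilibria whose published predictions are at least $\delta$ apart.*

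The distance $\delta$ does not shrink with $\varepsilon$, so the theorem also rules out approximate decisiveness.

The hard response maps encode routings through a network with one more entrance than exits. Let $r=d-1\ge1$, let $M$ be a large integer, and let $N=8M$. Write $[N]=\{1,\dots,N\}$. The *sites* are $[N]^r$, the *exits* are $T=[M-1]^r$, and the *entrances* are $T\cup\{j_0\}$, where $j_0=(M,\dots,M)$.

A *route* consists of an entrance $j$, a site $z$, and an exit $k$. Its $2r+1$ *checkpoints*, in order, are
$$(z_1,\dots,z_a,j_{a+1},\dots,j_r)\quad\text{for }a=0,\dots,r,$$
followed by
$$(z_1,\dots,z_a,k_{a+1},\dots,k_r)\quad\text{for }a=r-1,\dots,0.$$
A *routing* is a set of routes no two of which have the same checkpoint at the same position in this order. In particular, its routes have distinct entrances and distinct exits.

**Lemma 8.** *If a routing leaves entrance $j$ and exit $k$ unused, then at least half of the $N^r$ routes from $j$ to $k$ can be added to it.*

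Write points of $\mathbb R^d$ as $x=(v,t)$ with $v\in\mathbb R^r$. Let $H=2rN$, $x_0=(j_0,0)$ and $Q=[-1,1]^d$. The *loose ends* of a routing are the points $(j,0)$ for unused entrances and $(k,H)$ for unused exits.

The next lemma turns routings into vector fields that can vanish only near loose ends. Its constants depend only on $d$.

**Lemma 9.** *There are constants $\kappa,\alpha>0$, a radius $R=\Theta(M)$, a finite set of unit lattice cubes called cells, and maps $G_{X,\omega}:\mathbb R^d\to Q$ with the properties below. Here $X$ is a routing, and $\omega$ consists of one independent random choice from a finite set for each cell.*

1. *$G_{X,\omega}$ is $O(1)$-Lipschitz. It is the unit vector toward $x_0$ when $|x-x_0|\ge3R$. Its norm is at least $\kappa$ at distance at least $1$ from all loose ends of $X$.*
2. *For fixed $X$ and $\omega$, deleting a route changes the field only inside cells. For each cell, only $O(1)$ routes have a deletion that changes the field there.*
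3. *At each point, the field takes only $O(1)$ values as $X$ and $\omega$ vary.*
4. *For each point $x$ of a cell and each vertex $\nu$ of $Q$, there is an event of probability at least $\alpha$ on which $G_{X,\omega}(x)=\nu$ for all $X$. It depends only on the choices of that cell and the cells touching it.*

*Proof of Theorem 7.* Let $b$ be the length of the mechanism.

**The response maps.** Identify $\Delta$ isometrically with a simplex in $\mathbb R^d$. Let its inscribed ball have center $p_0$ and radius $4Rh$, which defines $h=\Theta(1/M)$. Set
$$x(p)=x_0+(p-p_0)/h,\qquad f_{X,\omega}(p)=p+\eta h\,G_{X,\omega}(x(p)),$$
where the constant $\eta\in(0,1]$ is small enough that every $\eta G_{X,\omega}$ is $(L-1)$-Lipschitz. Points within $3Rh$ of $p_0$ move by at most $\sqrt d\,h\le Rh$. All others move toward $p_0$ by at most $h$. Hence $f_{X,\omega}\in\mathcal F_L$.

Choose $M=\Theta(1/\varepsilon)$ with $\eta\kappa h>2\varepsilon$. Lemma 1(c), with $\gamma=\varepsilon$, replaces this finite family by generic maps $\tilde f_{X,\omega}$. If $p$ is $\varepsilon$-fixed for $\tilde f_{X,\omega}$, it is $2\varepsilon$-fixed for $f_{X,\omega}$, so $x(p)$ is within distance $1$ of a loose end. Moreover, $\tilde f_{X,\omega}(p)$ is an affine function of $G_{X,\omega}(x(p))$, and that function does not depend on $X$ or $\omega$.

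**Short messages constrain few cells.** A *certificate* is a profile $m$ together with one of the values $y$ that the fields take at $x(D(m))$. By property 3 there are $O(2^b)$ certificates. A field *satisfies* the certificate if it takes the value $y$ there and $m$ is an equilibrium of the corresponding map $\tilde f$.

The value $y$ fixes all expected scores at $m$, and each deviation publishes a single prediction. Satisfying a certificate is therefore equivalent to a list of affine inequalities, each concerning the field at a single point.

A certificate *watches* a cell if one of these inequalities concerns a point of that cell and fails for some value in $Q$. Being affine, it then fails at a vertex of $Q$. By property 4, each watched cell gives an event of probability at least $\alpha$ on which no $G_{X,\omega}$ satisfies the certificate.

Among any $w$ cells, at least $w/3^d$ have coordinates congruent modulo $3$, and their events are independent. A certificate watching at least $w$ cells is thus satisfied for some $X$ with probability at most $(1-\alpha)^{w/3^d}$. By a union bound, for a suitable $w=O(b+1)$ there is an $\omega$ under which every satisfied certificate watches fewer than $w$ cells. Fix this $\omega$ and drop it from the notation.

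**Most deletions preserve an equilibrium.** Call a routing $X$ *full* if it uses every exit. Its only loose end is then one entrance $i$. Choose an equilibrium $m_X$ of $\tilde f_X$ that publishes an $\varepsilon$-fixed prediction. Then $x(D(m_X))$ is within distance $1$ of $(i,0)$.

Call a route of $X$ *essential* if $m_X$ stops being an equilibrium when that route is deleted. The certificate for $m_X$ satisfied by $G_X$ watches fewer than $w$ cells. Deleting an essential route must change the field in one of them. By property 2, $X$ has $O(w)$ essential routes.

**Two completions of one routing.** Choose $Y$ uniformly among routings with $|T|-1$ routes, which exist by Lemma 8. Let $k$ be its unused exit, and let $i,j$ be its two unused entrances in random order. Obtain $X$ by adding a uniformly random admissible route from $j$ to $k$. Obtain $X'$ by instead adding one from $i$ to $k$. The pairs $(Y,X)$ and $(Y,X')$ have the same distribution.

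The probability of a given pair $(Y,X)$ is inversely proportional to the number of admissible routes from $j$ to $k$. That number lies in $[N^r/2,N^r]$. Conditional on $X$, each of its $|T|$ routes is therefore the added one with probability at most $2/|T|$.

It follows that the added route is essential in $X$ with probability $O(w/|T|)$, and likewise in $X'$. Since $X$ determines $i$, it also follows that
$$\Pr\big[\|i-j\|_\infty\le M/20\big]\le\frac{2(M/10+1)^r}{(M-1)^r}\le\frac14$$
for large $M$.

We have $|T|=\Theta(\varepsilon^{-(K-2)})$, so for small enough $c$ these three probabilities sum to less than one. Take an outcome avoiding all three events. Both $m_X$ and $m_{X'}$ are then equilibria of the generic map $\tilde f_Y$. Their published predictions are at least $h(M/20-2)$ apart, which is bounded below by a positive constant depending only on $K$. ∎

Intuitively, a short report can commit its author to bets at only a few announcements. A second fixed point can be created elsewhere without disturbing those bets. By symmetry, the same world can be reached by starting from the second fixed point, so both reports survive.

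### 3.4 Stochastic Choice and the Best Fixed Point

Our last lower bound holds even if the principal randomizes. Let $D(m)$ be a distribution over predictions, and let scores be bounded measurable functions of the messages, the published prediction and the outcome. Expected scores remain affine in $f$, so Lemma 1 still holds. We require only that each equilibrium meet the conditions for $\varepsilon$-optimality with probability at least $2/3$.

**Theorem 10.** *For $K\ge3$ and $L>1$, every $\varepsilon$-optimal mechanism, deterministic or stochastic, has length $\Omega(\varepsilon^{-(K-1)})$.*

The reason is that an attractive announcement can be wrong in opposite directions in two worlds, and correct in their average. Those worlds cannot share an equilibrium. With three or more outcomes, the direction of error can be reversed independently in $\Omega(\varepsilon^{-(K-1)})$ small regions.

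Theorems 6, 7 and 10 together prove Theorem 2.

## 4 Discussion and Future Direction

For yes-or-no questions, zero-sum competition avoids performative prediction with no conditioning at all. For richer questions, accuracy remains cheap, but control over which accurate prediction is published is expensive. Conditioning on every action, as Hudson (2025) does, is essentially unavoidable for a principal who wants the best fixed point. Restricting attention to two zero-sum agents costs only constant factors.

Our lower bounds concern simultaneous messages, pure equilibria and a single observed outcome. They do not cover agents who respond to one another or who convey information through mixed strategies. Theorem 7 also uses determinism, since each deviation must test the response at one announcement. We do not know whether a stochastic decision rule can improve on it. We also leave open the boundary case $L=1$.

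## Technical Appendix

### A.1 Proof of Lemma 1

(a) In equilibrium each agent earns at least zero, hence exactly zero. If one message were unsafe, the other agent would have a profitable deviation. Conversely, a safe pair pays zero and no deviation earns more.

(b) The equilibrium conditions are weak affine inequalities in $f$.

(c) An affine function that is nonzero at one end of a segment vanishes at no more than one point of it. Induction over the finitely many gain functions that are not identically zero therefore gives a generic $f_0$. Applying the same observation to the segments from $\mathcal H$ to $f_0$ excludes only finitely many $\tau$. Choose any other $\tau\in(0,1)$ below $\gamma/\sqrt2$. ∎

### A.2 Proof of Theorem 4

(a) Let $p^*$ be the fixed point and $z=(p^*+q)/2$. Reporting $p^*$ against $q$ earns
$$|q-f(z)|^2-|p^*-f(z)|^2=4\langle p^*-z,f(z)-z\rangle\ge(1-L)|p^*-q|^2,$$
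because $|f(z)-p^*|\le L|z-p^*|$. So $p^*$ is the only safe message.

(b) Write $U$ for agent 1's expected score. If a Lipschitz map $\phi:\Delta\to\Delta$ has $p$ as its only fixed point, then so does $f_\eta=(1-\eta)\,\mathrm{id}+\eta\phi$. This map lies in $\mathcal F_L$ for small $\eta>0$.

Taking $\phi\equiv p$ and $\eta\to0$ shows that every $(p,p)$ is an equilibrium at the identity map. At that map,
$$U(p,p)\le U(p,p')\le U(p',p')\le U(p',p)\le U(p,p),$$
so all profiles have the same expected score. Subtract this constant. Then $U(m,f)=\ell_m(f(z)-z)$, where $z=D(m)$ and $\ell_m$ is linear.

Let $m=(p,p')$ and suppose $z\ne p$. Take $q\in\Delta$ such that the segment $[p,q]$ misses $z$. Let $\chi:\Delta\to[0,1]$ be Lipschitz, equal to $1$ at $z$ and to $0$ on that segment. The map $\phi(x)=p+\chi(x)(q-p)$ takes values in the segment, so $p$ is its only fixed point. The equilibrium $(p,p)$ of $f_\eta$ pays zero, and hence
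$$0\le U(m,f_\eta)=\eta\,\ell_m(q-z).$$
Such $q$ are dense in $\Delta$ because $d\ge2$. Thus $z\ne p$ implies $U(m,f)\ge0$ for all $f$. Exchanging the agents, $z\ne p'$ implies $U(m,f)\le0$ for all $f$.

Now let $p$ be interior and $p'\ne p$. If $z=p$, the second implication gives $\ell_m\le0$ on $\Delta-p$, and so $\ell_m=0$ there. In either case $U((p,p'),f)\ge0$ for all $f$. Similarly $U((p',p),f)\le0$. So $(p,p)$ is an equilibrium whenever $\ell_{(p,p)}(f(p)-p)=0$. Since $d\ge2$, this holds for some constant map $f\equiv q\ne p$. ∎

### A.3 Proof of Lemma 5

Each agent names a leaf. If they agree, publish its label and pay nothing. Otherwise let $(z,o,\theta)$ be the node where their paths separate, and publish $z$. The agent who asserted $f(z)_o\ge\theta$ receives $\mathbf 1[o\text{ occurs}]-\theta$ from the other.

For generic $f$, no node has $f(z)_o=\theta$. Exactly one leaf then has all its assertions true, and it earns a strictly positive expected score against every other leaf. Any other pure or mixed strategy loses to it, so both agents name it in every equilibrium. ∎

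### A.4 Proof of Theorem 6

Let $g=f-\mathrm{id}$. Say that $z$ *passes* if $g(z)_o\le\varepsilon/(2K)$ for every $o$. The coordinates of $g$ sum to zero, so a passing point is $\varepsilon$-fixed. Let $Z$ be a $\rho$-net of $\Delta$ with $O(\varepsilon^{-d})$ points, where $\rho$ is a sufficiently small multiple of $\varepsilon$. Every fixed point then has a nearby net point that passes and whose utility is lower by at most $\varepsilon$.

**Accurate.** Agent 1 names $z\in Z$, which is published. Agent 2 abstains or names a pair $(z',o)$ with $z'\in Z$. If $z'=z$, agent 2 receives $\mathbf 1[o\text{ occurs}]-z_o-\varepsilon/(2K)$ from agent 1. Otherwise nothing is paid. Abstaining is safe, and agent 1's safe messages are the passing points. Lemma 1(a) applies, and the length is $O(\log(1/\varepsilon))$.

**Optimal.** Test the points of $Z$ in decreasing order of utility and return the first that passes, or an arbitrary point if none does. This query tree has depth $O(\varepsilon^{-d})$. Apply Lemma 5.

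**Decisive, $d\ge2$.** Take a power of two $N=\Theta(1/\varepsilon)$ and use the coordinates $y_a=N(p_1+\dots+p_a)$. Then $\Delta$ is $\{0\le y_1\le\dots\le y_d\le N\}$. The hyperplanes $y_a\in\mathbb Z$ and $y_a-y_{a'}\in\mathbb Z$ triangulate it, with each simplex inside a unit cube.

With at most $d$ queries, a vertex $z$ can be labeled by an outcome $o$ with $z_o>0$ and $f(z)_o\le z_o$. Test the outcomes in its support in order, and take the last if all earlier ones fail. Each vertex is labeled at most once. By Sperner's lemma, any labeling by outcomes in the support has an odd number of simplices carrying all $K$ labels.

For a lattice box, this number has the same parity as the number of facets labeled $\{1,\dots,d\}$ that belong to exactly one simplex in the box. Those facets lie on the boundary of the box or of $\Delta$. So first label the boundary of $\Delta$. Then, starting from $[0,N]^d$, repeatedly bisect the box, label the vertices on the cut, and keep a half with an odd count. Cycling through the axes, this takes
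$$O\Big(\sum_{s=0}^{\log_2N}(N/2^s+1)^{d-1}\Big)=O(N^{d-1})$$
queries.

In the final unit cube, return a vertex $z$ of a simplex carrying all labels. Every coordinate of $g(z)$ is at most $O(1/N)$, so $z$ passes for a suitable $N$. Apply Lemma 5.

**Two outcomes.** Restrict the optimistic bet to a uniform grid on $[0,1]$ with spacing $\Theta(\varepsilon)$ and below $\varepsilon/(2L+2)$. Lower the price from $p$ to $p-\varepsilon/2$. As in Theorem 3, for generic $f$ the only safe report is the largest grid point $p$ with $g(p)>-\varepsilon/2$. Rounding any fixed point up to the grid gives a point satisfying this inequality, so $p$ is at least as large as every fixed point. Also $g(p)\le0$, either because $p=1$ or by comparison with the next grid point. The mechanism is thus both $\varepsilon$-decisive and $\varepsilon$-optimal.

**The logarithmic lower bound.** Take $\Omega(1/\varepsilon)$ constant maps whose values are pairwise more than $4\varepsilon$ apart, and apply Lemma 1(c) with $\gamma=\varepsilon$. Each needs a publication within $2\varepsilon$ of its original value, so they need distinct profiles. ∎

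### A.5 Proof of Lemma 8

Consider the checkpoint $(z_1,\dots,z_a,j_{a+1},\dots,j_r)$ for $1\le a\le r$. At most $M^a$ existing routes have an entrance agreeing with $j$ in the last $r-a$ coordinates. Each excludes a fraction $N^{-a}$ of the choices of $z$. The same holds on the exit side. The total excluded fraction is at most $2\sum_{a\ge1}8^{-a}=2/7$. ∎

### A.6 Proof of Lemma 9

**Step 1: Particles.** Treat $t\in[0,H]$ as time, divided into $2r$ phases of $N$ steps. Give each route a particle. In each phase it moves at unit speed to its next checkpoint and then waits. All motion in a given phase is along one axis.

At any integer time, a site holds at most three particles. At most one has that site as its destination for the phase. Any other has been moving since the phase began, so its direction determines its starting checkpoint. At times $0$ and $H$, a site holds at most one.

**Step 2: Separated curves.** If a site $v$ holds $\ell$ particles at an integer time, mark the first $\ell$ of the points $v$, $v+\frac14\mathbf 1$, $v+\frac12\mathbf 1$. For each time step, consider each line of sites parallel to the current axis. It has equally many marks at the start and end of the step. Join them in sorted order by straight segments in space-time.

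Sorted matching minimizes the largest displacement, so matched marks belong to sites at distance at most $1$. Segments of the same line stay at least $1/4$ apart along the axis. Segments of different lines stay at least $1/2$ apart in another coordinate. We obtain $O(1)$-Lipschitz curves $\gamma:[0,H]\to[1,N+\frac12]^r$ that are at least $1/4$ apart at every time. They start at the used entrances and end at the used exits.

Deleting a route changes the segments only within distance $O(1)$ of its particle's path. To see this, suppose the particle starts a step at site $v$. Its deletion removes one starting mark and one ending mark from one line, with ranks $\ell$ and $\ell'$. Only pairs with ranks between $\ell$ and $\ell'$ are affected. The pairs of ranks $\ell$ and $\ell'$ have both their sites within distance $2$ of $v$. By sortedness, so do all pairs between them.

**Step 3: The base field.** For $y\in\mathbb R^r$, let
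$$\chi(y)=\max(0,1-10|y|),\qquad\beta(y)=\chi(y)\,(-y,2)\in\mathbb R^d.$$
Let $\Sigma=\{v_1\ge0,\ 0\le t\le H\}$, let $E$ be the set of loose ends, and define
$$\Pi(v,t)=\big(\operatorname{dist}((v_1,t),\{0\}\times[0,H]),\,v_2,\dots,v_r\big),$$
$$A(x)=\min\big(1,\max(0,4\operatorname{dist}(x,E)-1)\big).$$
With $e_d$ the unit vector in the time direction, set
$$W(x)=\begin{cases}-e_d+\sum_\gamma\beta(v-\gamma(t)),&x\in\Sigma,\\[3pt]-e_d+A(x)\Big(\mathbf 1[t<0]\,\beta(v-j_0)+\sum_{k\in T}\beta(\Pi(x)-k)\Big),&x\notin\Sigma.\end{cases}$$

The term for $k$ follows a loop from exit $k$ around the outside of $\Sigma$ to entrance $k$. The term for $j_0$ follows a straight line arriving from below. In each case of the definition, the $\beta$ terms have disjoint supports. For $j_0$ this holds because $\Pi_1\ge v_1\ge M-\frac1{10}$ on its support, while $k_1\le M-1$.

The two formulas agree on the boundary of $\Sigma$. On the face $v_1=0$, all $\beta$ terms vanish. On the faces $t=0$ and $t=H$ we have $\Pi(x)=v$, and $A$ equals $1$ on the supports around used entrances and exits and $0$ on those around unused ones. The indicator causes no jump where $v_1<0$, since $\beta(v-j_0)=0$ there. Hence $W$ is $O(1)$-Lipschitz, and it takes values in $Q$.

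At distance at least $1/2$ from $E$, we have $W=(-\chi(y)y,\ 2\chi(y)-1)$ for some $y$. Either the last coordinate has magnitude at least $1/2$, or $\chi(y)>1/4$ and $|y|>1/40$. In both cases $|W|\ge1/160$.

**Step 4: Random patches.** Choose $R=\Theta(M)$ so that the ball of radius $R/2$ about $x_0$ contains the loops with their supports and the box $[0,N+1]^r\times[0,H]$. The cells are the unit lattice cubes meeting the ball of radius $R$.

Fix a constant $\rho<1/14$ with $3\rho\operatorname{Lip}(W)\le1/500$ for all routings. Fix a finite $\rho$-net of the unit cube that includes its midpoint, and a unit vector $\nu^\perp$ orthogonal to each vertex $\nu$ of $Q$. The latter exists because $d\ge2$.

Each cell independently and uniformly chooses a center $\xi$ from its copy of the net, and a vertex $\nu$. These choices form $\omega$. A center is *kept* if no other lies within $6\rho$ of it. For a kept center, let $\nu'=\nu^\perp$ if $\langle\nu^\perp,W(\xi)\rangle\ge0$, and $\nu'=-\nu^\perp$ otherwise. With $s=|x-\xi|/\rho$, set
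$$G(x)=\begin{cases}\nu,&s\le1,\\(2-s)\nu+(s-1)\nu',&1\le s\le2,\\(3-s)\nu'+(s-2)W(x),&2\le s\le3.\end{cases}$$
Elsewhere within distance $2R$ of $x_0$, set $G=W$. The patches are disjoint, so $G$ is $O(1)$-Lipschitz, with values in $Q$.

If two vectors have a nonnegative inner product, every convex combination of them has norm at least $1/\sqrt2$ times the smaller of their norms. If a point of a patch is at distance at least $1$ from $E$, then $|W(\xi)|\ge1/160$. At that point,
$$|G|\ge\frac1{160\sqrt2}-\frac1{500}>\frac1{500}.$$

**Step 5: The boundary.** For $|x-x_0|\ge2R$ we have $W=-e_d+\mathbf 1[t<0]\,\beta(y)$, where $y=v-j_0$. Let $I(x)$ be $x_0-x$ with every coordinate clipped to $[-1,1]$. As $|x-x_0|$ runs from $2R$ to $2R+1$, let $G=(1-\mu)W+\mu I$, with $\mu$ rising linearly from $0$ to $1$.

If $|y|\le1/40$, the last coordinates of $W$ and $I$ have the same sign and magnitude at least $1/2$. If $|y|>1/40$, the first $r$ coordinates of both weakly agree in sign with $-y$, so $|G|\ge\mu/40$. We also have $|G|\ge1/160-2\sqrt d\,\mu$. Thus $|G|$ is bounded below by a positive constant in this shell.

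Between radii $2R+1$ and $2R+2$, interpolate linearly from $I$ to the unit vector toward $x_0$. These have a nonnegative inner product and norms at least $1$. Use the unit vector beyond. This completes the definition and proves property 1.

**Step 6: The remaining properties.** Deleting a route changes the segments only near its particle's path, and changes $A$ only near the ends of that path. The patches extend the affected region by at most $3\rho$. For large $M$ this region lies inside the cells. By Step 1, only $O(1)$ particle paths come within a given constant distance of any cell. This proves property 2.

The value $W(x)$ is determined by which nearby segment, if any, contributes at $x$, and by which nearby entrances and exits are unused. There are $O(1)$ possibilities. There are also $O(1)$ possibilities for a patch $(\xi,\nu,\nu')$ covering $x$. This proves property 3.

For property 4, take the event that the given cell chooses $\nu$ and a center within $\rho$ of $x$, while all cells touching it choose their midpoints. This has probability bounded below by a positive constant. Every other center is then at distance at least $1/2>6\rho$, so the center is kept and $G(x)=\nu$ for every routing. ∎

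### A.7 Proof of Theorem 10

View $\Delta$ as a simplex in $\mathbb R^d$. Choose an interior point $p_0$, a closed ball $B$ in the interior, and $\delta>0$ such that $u(p)\ge u(p_0)+\delta$ and $|p-p_0|\ge\delta$ on $B$. For small $s\le\delta/4$, pack $J=\Omega(s^{-d})$ disjoint balls of radius $s$ into $B$, with centers $p_1,\dots,p_J$.

Let $v_j$ be a unit vector orthogonal to $p_0-p_j$. Let $\phi_j(p)$ equal $\pi$ for $|p-p_j|\le s/2$ and decrease linearly to $0$ at $|p-p_j|=s$. For $\sigma\subseteq[J]$, define $G_\sigma(p)=p_0-p$ outside the balls indexed by $\sigma$. In ball $j\in\sigma$, define
$$G_\sigma(p)=\cos(\phi_j)\,(p_0-p)+\delta\sin(\phi_j)\,v_j+\frac{\delta\phi_j}{4\pi s}(p-p_j).$$

Replacing $p_0-p$ by $p_0-p_j$ and dropping the last term changes this vector by at most $\delta/2$, and leaves a vector of norm at least $\delta$. So $|G_\sigma|\ge\delta/2$ throughout $B$. The field is bounded by a constant and is $(C/s)$-Lipschitz for a constant $C$.

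Put $\lambda=C'\varepsilon$, $s=C\lambda/(L-1)$ and $f_\sigma=\mathrm{id}+\lambda G_\sigma$. For small $\varepsilon$ we have $f_\sigma\in\mathcal F_L$, since $B$ is interior and points outside $B$ move toward $p_0$. A $2\varepsilon$-fixed point has $|G_\sigma|\le2/C'$. For a large enough constant $C'$, it therefore lies outside $B$, is within $2/C'$ of $p_0$, and has utility at most $u(p_0)+\delta/2$.

Suppose $j$ belongs to exactly one of $\sigma$ and $\sigma'$. On the ball $|p-p_j|\le s/2$,
$$\tfrac12(f_\sigma+f_{\sigma'})(p)=p+\zeta\,(p-p_j),\qquad\text{where }\zeta=\frac{\lambda\delta}{8s}.$$
Add any continuous perturbation $e$ with $|e|\le\lambda\delta/16$. The map $p\mapsto p_j-e(p)/\zeta$ sends this ball to itself, so it has a fixed point by Brouwer's theorem. That point is an exact fixed point of the perturbed average, with utility at least $u(p_0)+\delta$.

Apply Lemma 1(c) to all the $f_\sigma$ and their pairwise averages, with $\gamma=\min(\varepsilon,\lambda\delta/16)$. The perturbation preserves averages. If $|\mathcal M|<2^J$, two distinct maps $\tilde f_\sigma$ and $\tilde f_{\sigma'}$ share an equilibrium. With probability at least $2/3$, it publishes a prediction of utility at most $u(p_0)+\delta/2$.

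By Lemma 1(b), the same profile is an equilibrium of their average. That average is generic and has a fixed point of utility at least $u(p_0)+\delta$. This contradicts $\varepsilon$-optimality once $\varepsilon<\delta/2$. Hence $\log_2|\mathcal M|\ge J=\Omega(\varepsilon^{-d})$. ∎
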